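\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\SC}{\mathbb{S}^2}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Linear Quadratic Control of Delayed Backward Stochastic Differential Equations: A Short Proof and a Corrected Optimal Cost}
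\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We give a short proof of a corrected form of the theorem of Meng and Shi (arXiv:2008.02594) on the optimal feedback and the optimal cost for linear quadratic control of a delayed backward stochastic differential equation. The hypotheses are theirs: a small delay, convex weights, delay coefficients that vanish near the ends of the horizon, and solvable Riccati equations satisfying a compatibility condition. The printed statement is false. Its cost formula lacks a conditional variance term, one sign is wrong, and two matrices are multiplied in the wrong order; we give a counterexample for each. The proof writes the delay as an operator, after which the Riccati equation has its undelayed form and the theorem follows from two changes of variables and integration by parts. Under the same hypotheses, the delayed and time-advanced system whose solvability Meng and Shi assume has exactly one solution.

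\vspace{2mm}
\noindent{\bf Keywords:}\quad Linear quadratic optimal control; delayed backward stochastic differential equation; Riccati equation; duality

\section{Introduction}

Control problems with delay arise when a system responds to its past as well as to its present. If the target is a prescribed random terminal value, the natural state equation is a \emph{backward stochastic differential equation} (BSDE, for short) in the sense of Pardoux and Peng \cite{PP90}. Delong and Imkeller \cite{DI10} let the generator depend on the past of the solution, and showed that existence or uniqueness can then fail without a smallness condition. Chen and Huang \cite{CH15} proved a sufficient maximum principle for such systems with small delay, in which the adjoint process solves a time-advanced equation.

The \emph{linear quadratic} (LQ, for short) problem for BSDEs without delay was solved by Lim and Zhou \cite{LZ01}, by completing squares in a family of penalized problems. Li, Sun and Xiong \cite{LSX19} treated mean-field BSDEs, and Sun and Wang \cite{SW21} treated random coefficients; both papers derive the optimality system by duality and then decouple it. Meng and Shi \cite{MS20} extended the method of \cite{LZ01} to delayed BSDEs. Their main results, Theorems 3.1 and 3.2, express the optimal control and the optimal cost through two Riccati equations and two stochastic systems with both delayed and advanced terms. Their proof completes squares for each penalized problem, assumes that a further sequence of such stochastic systems is solvable, and passes to the limit in that sequence. We know of no other proof. All our references to \cite{MS20} are to the version of August 2020; we have not compared it with any later version.

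This paper keeps the hypotheses of \cite{MS20}. They are (A1)--(A4) below, a small delay, solvability of the Riccati equations, and the compatibility condition \eqref{compat}. Our contributions are as follows.
\begin{itemize}
\item The theorems of \cite{MS20} cannot be proved literally, because three of their formulas are incorrect. Two errors are of the nature of misprints. The third is a missing term in the optimal cost, which can be nonzero however small the delay is. See Remark \ref{rem:corr} and Examples \ref{ex1}--\ref{ex3}.
\item We prove both theorems, with these formulas corrected and with no added hypothesis. The compatibility condition turns the delayed Riccati equation into the operator identity \eqref{opRic}, which has the same form as the equation without delay. We need no penalized stochastic system and no limit of processes, and we use no result of \cite{MS20}.
\item The same argument shows that system \eqref{XL} is uniquely solvable (Corollary \ref{cor}). In \cite{MS20} this is assumed and listed as an open problem.
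\end{itemize}

Several ingredients are borrowed. The equations of Section 3 and the substitutions \eqref{sub} and $S=X+LY$ come from \cite{MS20}, which follows \cite{LZ01}. The duality and convexity arguments are the standard ones of \cite{CH15,LSX19,SW21}. The weights $e^{\pm t/\delta}$ in Lemma \ref{lem:wp} are those of \cite{CH15}. Regarding a delay as an operator with a Hilbert space adjoint is also a known device; see for instance \cite{Cheng26}. What we add is the operator form of the Riccati equation, the shorter proof that it permits, and the corrections.

Section 2 states the problem and fixes the operator notation. Section 3 contains the main results and the counterexamples. Section 4 puts the Riccati equation in operator form, and Section 5 proves the main results.

\section{Preliminaries}

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\cF_t\}$, and fix $0\le s\le T$ and $\delta>0$. We write $\LL$ for the Hilbert space of square integrable predictable processes on $[s,T]$, with values in $\mathbf R^n$ or $\mathbf R^d$ according to context. Its inner product is $(x,y)=\E\int_s^T\langle x,y\rangle dt$ and its norm is $\|\cdot\|$. The space $\SC$ consists of the continuous adapted processes with $\E\sup_t|x(t)|^2<\infty$. The positive semidefinite $n\times n$ matrices form $\mathbf S^n_+$, and $|\cdot|$ is the operator norm on matrices. For a matrix function $U$ we put $U_\delta(t)=U(t-\delta)$ and $U^{-\top}=(U^{-1})^\top$.

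For a square integrable $\cF_T$-measurable $\xi$, the state equation is
\begin{equation}\label{state0}\left\{\begin{aligned}
-dY(t)&=\big[AY(t)+\bar AY(t-\delta)+BZ(t)+\bar BZ(t-\delta)+Cu(t)+\bar Cu(t-\delta)\big]dt\\
&\quad-Z(t)dW(t),\quad t\in[s,T],\\
Y(T)&=\xi,\qquad (Y,Z,u)=(\varphi,\psi,\eta)\ \text{ on }[s-\delta,s),
\end{aligned}\right.\end{equation}
and the cost functional is
\begin{align*}
J(u)=\E\Big\{&\langle\bar GY(s-\delta),Y(s-\delta)\rangle+\langle GY(s),Y(s)\rangle
+\int_s^T\big[\langle QY,Y\rangle+\langle RZ,Z\rangle+\langle Nu,u\rangle\big]dt\\
&+\int_s^T\big[\langle\bar QY(t-\delta),Y(t-\delta)\rangle+\langle\bar RZ(t-\delta),Z(t-\delta)\rangle
+\langle\bar Nu(t-\delta),u(t-\delta)\rangle\big]dt\Big\}.
\end{align*}
Coefficients written without an argument are evaluated at $t$.

\medskip
\noindent\textbf{Problem (D-BSLQ).} Minimize $J(u)$ over the $\mathbf R^d$-valued controls $u\in\LL$.

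\medskip
Put $\cQ(t)=2Q(t)+2\bar Q(t+\delta)$, $\cR(t)=2R(t)+2\bar R(t+\delta)$ and $\cN(t)=2N(t)+2\bar N(t+\delta)$. The following assumptions hold throughout. The last one is part of the statement of \cite[Theorem 3.1]{MS20}.
\begin{description}
\item[(A1)] $A,\bar A,B,\bar B$ (of size $n\times n$) and $C,\bar C$ (of size $n\times d$) are deterministic, measurable and bounded.
\item[(A2)] $\varphi,\psi,\eta$ are adapted and square integrable, and $\varphi(s-\delta)$ is square integrable, so that $J$ is defined.
\item[(A3)] The weights are deterministic, symmetric, measurable and bounded. Moreover $G\ge0$, and $\cQ\ge0$, $\cR\ge0$, $\cN\ge2\alpha I$ a.e., for some $\alpha>0$.
\item[(A4)] $\bar A,\bar B,\bar C$ vanish on $[s,s+\delta]$, and $\bar A,\bar B,\bar C,\bar Q,\bar R,\bar N$ vanish on $[T,T+\delta]$.
\end{description}
The letter $c$ denotes constants that depend only on $n,d,T,\alpha$ and the bounds in (A1) and (A3); they do not depend on $\delta$. As in \cite{MS20}, the delay is assumed to be sufficiently small throughout. For us this means $\delta\le\delta_0$, where $\delta_0>0$ depends on the same quantities as $c$.

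The delay operator on $\LL$ and its adjoint are
\[
Dx(t)=x(t-\delta)\mathbf 1_{\{t\ge s+\delta\}},\qquad
D^*x(t)=\E^{\cF_t}[x(t+\delta)]\mathbf 1_{\{t\le T-\delta\}},
\]
where we take the predictable version of the conditional expectation. Deterministic matrix functions act on $\LL$ by multiplication, and $DU=U_\delta D$. The operator $\Pi=I-DD^*$ is an orthogonal projection that commutes with these multiplications, and
\[
\Pi x(t)=x(t)-\E^{\cF_{t-\delta}}[x(t)],\qquad t\ge s+\delta.
\]
Set
\[
\sA=A+\bar AD,\qquad \sB=B+\bar BD,\qquad \sC=C+\bar CD.
\]
For example, $\sC^*x(t)=C(t)^\top x(t)+\E^{\cF_t}[\bar C(t+\delta)^\top x(t+\delta)]$. By (A4), equation \eqref{state0} is
\begin{equation}\label{state}
-dY=(\sA Y+\sB Z+\sC u)dt-ZdW,\qquad Y(T)=\xi.
\end{equation}
We call a solution $w=(Y,Z,u)\in\SC\times\LL\times\LL$ of \eqref{state} an \emph{admissible triple}. Shifting time in the delayed part of the cost and using (A4), we get
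\begin{equation}\label{Jb}
J(u)=J_0+\tfrac12b(w,w),
\end{equation}
where
\begin{align*}
b(w,w')&=2\E\langle GY(s),Y'(s)\rangle+(\cQ Y,Y')+(\cR Z,Z')+(\cN u,u'),\\
J_0&=\E\langle\bar G\varphi(s-\delta),\varphi(s-\delta)\rangle
+\E\int_{s-\delta}^s\big[\langle\bar Q(t+\delta)\varphi,\varphi\rangle+\langle\bar R(t+\delta)\psi,\psi\rangle+\langle\bar N(t+\delta)\eta,\eta\rangle\big]dt.
\end{align*}

One lemma gives all the well-posedness that we need. Let $\|x\|_\pm^2=\E\int_s^Te^{\pm t/\delta}|x|^2dt$, and call a linear operator \emph{$c$-bounded} if it has norm at most $c$ for both of these norms. The operators $D$ and $D^*$ are $\sqrt e$-bounded. Hence any fixed sum of products of $D$, $D^*$ and matrix functions bounded by $c$ is $c$-bounded, with a larger $c$.

\begin{lemma}\label{lem:wp}
Let $\sU,\sV$ be $c$-bounded, with $\delta\le\frac12$ and $4c^2\delta<1$. Let $f,h\in\LL$, and let $\zeta$ be square integrable and $\cF_s$-measurable. Then the equations
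\begin{enumerate}
\item[(i)] $dx=(\sU x+f)dt+(\sV x+h)dW$, \ $x(s)=\zeta$,
\item[(ii)] $-dy=(\sU y+\sV z+f)dt-zdW$, \ $y(T)=\xi$,
\end{enumerate}
have unique solutions $x\in\SC$ and $(y,z)\in\SC\times\LL$, which depend continuously on the data.
\end{lemma}

\begin{proof}
Freeze the arguments of $\sU$ and $\sV$. Then (i) is solved by integration and (ii) by martingale representation. This defines affine maps from $\LL$ to $\SC$ and from $\LL\times\LL$ to $\SC\times\LL$, jointly continuous in the frozen arguments and the data. The difference of two images satisfies $dx=p\,dt+q\,dW$, $x(s)=0$ in case (i), and $-dy=p\,dt-z\,dW$, $y(T)=0$ in case (ii). It\^o's formula for $e^{-t/\delta}|x|^2$ and $e^{t/\delta}|y|^2$, with $2|x||p|\le\frac1{2\delta}|x|^2+2\delta|p|^2$, gives
\[
\tfrac1{2\delta}\|x\|_-^2\le2\delta\|p\|_-^2+\|q\|_-^2,\qquad
\tfrac1{2\delta}\|y\|_+^2+\|z\|_+^2\le2\delta\|p\|_+^2 .
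\]
So both maps are contractions, with squared Lipschitz constant at most $4c^2\delta$.
\end{proof}

In particular, each control determines exactly one admissible triple. We shall also use two facts about matrices $U,V\in\mathbf S^n_+$:
\begin{equation}\label{mat}
0\le(I+UV)^{-1}U=U(I+VU)^{-1}\le U,\qquad |(I+UV)^{-1}|\le1+|U||V|.
\end{equation}
The first holds because both products equal $U^{1/2}(I+U^{1/2}VU^{1/2})^{-1}U^{1/2}$. The second then follows from $(I+UV)^{-1}=I-(I+UV)^{-1}UV$.

\section{Representations of the Optimal Control and the Optimal Cost}

Equations (3.1)--(3.10) are numbered as in \cite{MS20}. Given an $\mathbf S^n_+$-valued function $\Sigma$, put
\begin{gather*}
\cM=I+\cR\Sigma,\qquad K=\Sigma\cM^{-1}=\cM^{-\top}\Sigma,\\
\Theta=\bar BK_\delta\bar B^\top+\bar C\cN_\delta^{-1}\bar C^\top,\qquad
\Phi=\bar B(KB^\top)_\delta+\bar C(\cN^{-1}C^\top)_\delta,\\
H=BKB^\top+C\cN^{-1}C^\top+\Theta,\qquad \sH=H+\Phi D+D^*\Phi^\top .
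\end{gather*}
Then $0\le K\le\Sigma$, $I-\cR K=\cM^{-1}$, and $\Theta,H\ge0$. By (A4), $\Theta$ and $\Phi$ vanish on $[s,s+\delta]$, so values before time $s$ play no role. The two Riccati equations, of which the first is delayed through $H$, are
\begin{align}
\dot\Sigma&=-A\Sigma-\Sigma A^\top+\Sigma\cQ\Sigma-H,&\Sigma(T)&=0,\label{Sigma}\\
\dot L&=LA+A^\top L+\cQ-LHL,&L(s)&=2G.\label{L}
\end{align}
The first stochastic system is
\begin{equation}\label{XL}\left\{\begin{aligned}
d\bar X&=\big[(\sA^*-\cQ\Sigma)\bar X+\cQ\Lambda\big]dt+\big[\cM^{-1}\sB^*\bar X+\cR\cM^{-\top}\Gamma\big]dW,\\
d\Lambda&=\big[(\Sigma\cQ-\sA)\Lambda-g\big]dt+\Gamma dW,\qquad g:=\sB\cM^{-\top}\Gamma+\Theta\Pi\bar X,\\
\bar X(s)&=2G(I+2\Sigma(s)G)^{-1}\Lambda(s),\qquad\Lambda(T)=-\xi.
\end{aligned}\right.\end{equation}
Given a solution of \eqref{XL}, the second is the following equation for $S$:
\begin{equation}\label{S}\left\{\begin{aligned}
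dS&=\big[(\sA^*-L\sH)S+(LD^*\Phi^\top-D^*\bar A^\top)Ly+L(\Phi DL-\bar AD)y+Lg\big]dt\\
&\quad+\big[(I+L\Sigma)\cM^{-1}\sB^*(S-Ly)-(L-\cR)\cM^{-\top}\Gamma\big]dW,\\
S(s)&=0,\qquad y:=(I+\Sigma L)^{-1}(\Sigma S-\Lambda).
\end{aligned}\right.\end{equation}
When the operators are written out, these are the equations of \cite{MS20}, except for the sign of $\Lambda$ in $y$.

The compatibility condition is that, for all $i=1,2,\dots$ and $t\in[s,T]$,
\begin{equation}\label{compat}
\bar A(t+\delta)+\bar B(t+\delta)\cR_i^{-1}(t)B(t)^\top P_i(t)+\bar C(t+\delta)\cN^{-1}(t)C(t)^\top P_i(t)=0.
\end{equation}
Here $\cR_i=\cR+P_i$, and $P_i$ is a solution, positive definite as in \cite[Section 4]{MS20}, of
\begin{equation}\label{Pi}\left\{\begin{aligned}
\dot P_i&=P_iA+A^\top P_i-\cQ
+P_i\big[B\cR_i^{-1}B^\top+C\cN^{-1}C^\top+\bar B(\cR_i^{-1})_\delta\bar B^\top+\bar C\cN_\delta^{-1}\bar C^\top\big]P_i,\\
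P_i(T)&=2iI.
\end{aligned}\right.\end{equation}

\begin{theorem}\label{thm1}
Let {\rm(A1)--(A4)} hold and $\delta\le\delta_0$. Suppose that for every $i$ equation \eqref{Pi} has a solution satisfying \eqref{compat}. Let $\Sigma,L\in C([s,T];\mathbf S^n_+)$ solve \eqref{Sigma} and \eqref{L}, and let $(\bar X,\Lambda,\Gamma)\in\SC\times\SC\times\LL$ solve \eqref{XL}. Then \eqref{S} has a unique solution $S\in\SC$, and Problem {\rm(D-BSLQ)} has a unique optimal control $u^*$. With $Y^*$ the optimal state,
\begin{equation}\label{feedback}
u^*(t)=\cN^{-1}(t)\Big\{C(t)^\top(S-LY^*)(t)+\E^{\cF_t}\big[\bar C(t+\delta)^\top(S-LY^*)(t+\delta)\big]\Big\}.
\end{equation}
The optimal cost is
\begin{equation}\label{cost}\begin{aligned}
J(u^*)=J_0&+\E\big\langle G(I+2\Sigma(s)G)^{-1}\Lambda(s),\Lambda(s)\big\rangle\\
&+\tfrac12(\cQ\Lambda,\Lambda)+\tfrac12(\cR\cM^{-\top}\Gamma,\Gamma)-\tfrac12(\Theta\Pi\bar X,\Pi\bar X).
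\end{aligned}\end{equation}
\end{theorem}

The second representation uses the stochastic Hamiltonian system
\begin{equation}\label{Ham}\left\{\begin{aligned}
dX&=(\sA^*X-\cQ Y)dt+(\sB^*X-\cR Z)dW,&X(s)&=-2GY(s),\\
-dY&=(\sA Y+\sB Z+\sC u)dt-ZdW,&Y(T)&=\xi,
\end{aligned}\right.\end{equation}
in which
\begin{equation}\label{stat}
u=\cN^{-1}\sC^*X.
\end{equation}

\begin{theorem}\label{thm2}
Under the hypotheses of Theorem \ref{thm1}, system \eqref{Ham}--\eqref{stat} has a unique solution $(X^*,Y^*,Z^*)\in\SC\times\SC\times\LL$. The control $u^*=\cN^{-1}\sC^*X^*$ is the unique optimal control, and its cost is \eqref{cost}.
\end{theorem}

Both theorems are proved in Section 5.

\begin{remark}\label{rem:corr}
The statements in \cite{MS20} differ from these in three places.
\begin{enumerate}
\item[(a)] The last term of \eqref{cost} is missing. It is lost when $\langle X^*,\Lambda\rangle$ is expanded in the proof of their Proposition 5.2.
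\item[(b)] Their equation \eqref{S} has $\Sigma S+\Lambda$ in place of $\Sigma S-\Lambda$.
\item[(c)] Their formula \eqref{cost} has $(I+2\Sigma(s)G)^{-1}G$ in place of $G(I+2\Sigma(s)G)^{-1}$.
\end{enumerate}
The following examples show that each change is necessary. In all three, $s=0$, the data not mentioned are zero, and \eqref{compat} holds because each of its terms vanishes. The last two have no delayed terms, so their Riccati equations are the classical solvable ones.
\end{remark}

\begin{example}\label{ex1}
Let $n=d=1$, $0<\delta<T$, $\bar C=\mathbf 1_{(\delta,T)}$, $R=N=\frac12$ and $\xi=W(T)+\int_0^{T-\delta}W(r)dr$. Then $\Sigma(t)=T-\max(t,\delta)$, $L=0$ and $P_i=(\Sigma+\frac1{2i})^{-1}$. The control $u=-W\mathbf 1_{[0,T-\delta)}$ gives
\[
Y(t)=W(t)+\int_0^{(t-\delta)^+}W(r)dr,\qquad Z=1,\qquad J(u)=\frac T2+\frac{(T-\delta)^2}4 .
\]
System \eqref{XL} reads $d\bar X=(1+\Sigma)^{-1}\Gamma dW$, $d\Lambda=-\bar C\Pi\bar Xdt+\Gamma dW$, with $\bar X(0)=0$ and $\Lambda(T)=-\xi$. It is solved by $\bar X=-W$, $\Lambda=-\Sigma W-Y$, $\Gamma=-(1+\Sigma)$. The minimum claimed in \cite{MS20} is therefore
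\[
\frac12\int_0^T(1+\Sigma)dt=J(u)+\frac{\delta(T-\delta)}2,
\]
which exceeds the cost of an admissible control. The excess is $\frac12\E\int_\delta^T|W(t)-W(t-\delta)|^2dt$, exactly the amount subtracted in \eqref{cost}.
\end{example}

\begin{example}\label{ex2}
Let $n=d=1$, $B=C=1$, $N=G=\frac12$ and $\xi=1$. Then $\Lambda=-1$, $\Gamma=0$, $L>0$, and \eqref{S} is
\[
dS=-L(1+\Sigma)Sdt+(S-L)dW,\qquad S(0)=0.
\]
Its solution is not zero. With the printed sign the diffusion coefficient is $S+L$, and the solution changes sign. The printed feedback then equals $u^*-2S\ne u^*$.
\end{example}

\begin{example}\label{ex3}
Let $n=2$, $d=1$, $T=1$, $C=(1,1)^\top$, $N=\frac12$, $G=\operatorname{diag}(\frac12,0)$ and $\xi=(1,2)^\top$. Then $\Sigma(0)=CC^\top$, $\Lambda=-\xi$ and $\Gamma=0$. The printed formula gives $-\frac14$, although $J\ge0$. Formula \eqref{cost} gives $\frac14$.
\end{example}

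\section{The Riccati Equation in Operator Form}

From now on $\Sigma$ and $P_i$ are as in Theorem \ref{thm1}. We first transfer condition \eqref{compat} from $P_i$ to $\Sigma$, using a Gronwall inequality with delay.

\begin{lemma}\label{lem:gr}
Let $f\ge0$ be continuous on $[s,T]$, and let $a\ge0$ and $0<4c\delta\le1$. If
\[
f(t)\le a+c\int_{\max(t-\delta,s)}^Tf(r)dr,\qquad t\in[s,T],
\]
then $f\le4ae^{4cT}$.
\end{lemma}

\begin{proof}
Let $m=\max_te^{-4c(T-t)}f(t)$. The hypothesis gives $m\le a+\frac14e^{4c\delta}m\le a+\frac34m$.
\end{proof}

\begin{proposition}\label{prop:compat}
We have $|\Sigma|\le c$ and $\Phi=-\bar A\Sigma_\delta$.
\end{proposition}

\begin{proof}
Put $\Sigma_i=P_i^{-1}$ and $K_i=\cR_i^{-1}=\Sigma_i(I+\cR\Sigma_i)^{-1}$. Since $\dot\Sigma_i=-\Sigma_i\dot P_i\Sigma_i$, the function $\Sigma_i$ solves \eqref{Sigma} with terminal value $\frac1{2i}I$. Take traces and use $\Sigma_i\cQ\Sigma_i\ge0$ and $K_i\le\Sigma_i$. This shows that $f=\tr\Sigma_i$ satisfies the hypothesis of Lemma \ref{lem:gr} with $a=c$. The same holds for $\tr\Sigma$. Hence $|\Sigma_i|,|\Sigma|\le c$, uniformly in $i$. By \eqref{mat} and the identity
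\[
K_i-K=(I+\Sigma_i\cR)^{-1}(\Sigma_i-\Sigma)(I+\cR\Sigma)^{-1},
\]
we get $|K_i-K|\le c|\Sigma_i-\Sigma|$. Subtracting the two Riccati equations, we see that $f=|\Sigma_i-\Sigma|$ satisfies the hypothesis of Lemma \ref{lem:gr} with $a=\frac1{2i}$. So $\Sigma_i\to\Sigma$ and $K_i\to K$. Multiply \eqref{compat} on the right by $\Sigma_i(t)$ and let $i\to\infty$. The result is $\bar A\Sigma_\delta+\Phi=0$ on $[s+\delta,T]$, and on $[s,s+\delta]$ both terms vanish.
\end{proof}

Condition \eqref{compat} is not used again.

\begin{proposition}\label{prop:op}
As operators on $\LL$,
\begin{gather}
\sB K\sB^*+\sC\cN^{-1}\sC^*=\sH-\Theta\Pi,\label{opH}\\
\dot\Sigma=-\sA\Sigma-\Sigma\sA^*+\Sigma\cQ\Sigma-\sH.\label{opRic}
\end{gather}
\end{proposition}

\begin{proof}
Using $DU=U_\delta D$ and $DD^*=I-\Pi$, we expand
\[
\sB K\sB^*=BKB^\top+\bar B(KB^\top)_\delta D+D^*(BK)_\delta\bar B^\top+\bar BK_\delta\bar B^\top(I-\Pi).
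\]
Adding the same expansion for $\sC\cN^{-1}\sC^*$ gives \eqref{opH}. By Proposition \ref{prop:compat}, $\sA\Sigma=A\Sigma-\Phi D$. Hence $\sA\Sigma+\Sigma\sA^*+\sH=A\Sigma+\Sigma A^\top+H$, and \eqref{Sigma} becomes \eqref{opRic}.
\end{proof}

\section{Proofs of Theorem \ref{thm1} and Theorem \ref{thm2}}

We first show that \eqref{XL} is the Hamiltonian system in other coordinates. Consider the substitution
\begin{equation}\label{sub}
X=\bar X,\qquad Y=\Sigma X-\Lambda,\qquad Z=\cM^{-\top}(\Sigma\sB^*X-\Gamma).
\end{equation}
It is a bijection of $\SC\times\SC\times\LL$ onto itself.

\begin{proposition}\label{prop:dec}
The triple $(\bar X,\Lambda,\Gamma)$ solves \eqref{XL} if and only if $(X,Y,Z)$ solves \eqref{Ham}--\eqref{stat}.
\end{proposition}

\begin{proof}
Put $u=\cN^{-1}\sC^*X$. From the definition of $Z$ and from \eqref{opH},
\begin{gather}
\sB^*X-\cR Z=\cM^{-1}\sB^*X+\cR\cM^{-\top}\Gamma,\qquad\Sigma(\sB^*X-\cR Z)=Z+\Gamma,\label{id1}\\
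\sB Z+\sC u=\sH X-g.\label{id2}
\end{gather}
By the first identity and $Y=\Sigma X-\Lambda$, the forward equations in \eqref{XL} and \eqref{Ham} are the same. If $X$ satisfies this equation, then \eqref{opRic}, \eqref{id1} and \eqref{id2} give
\begin{align*}
d(\Sigma X)&=\big[-\sA\Sigma X-\sH X+\Sigma\cQ\Lambda\big]dt+(Z+\Gamma)dW\\
&=\big\{-(\sA Y+\sB Z+\sC u)dt+ZdW\big\}+\big\{[(\Sigma\cQ-\sA)\Lambda-g]dt+\Gamma dW\big\}.
\end{align*}
Since $\Sigma X=Y+\Lambda$, the two backward equations are equivalent. The boundary conditions correspond by \eqref{mat}, because $Y(T)=-\Lambda(T)$ and
\[
X(s)+2GY(s)=(I+2G\Sigma(s))X(s)-2G\Lambda(s).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:dual}
Let $w=(Y,Z,u)$ be an admissible triple, and let $X$ be the unique solution of the forward equation in \eqref{Ham}, given by Lemma \ref{lem:wp}. Then $u$ is optimal if and only if \eqref{stat} holds. In that case $u$ is the only optimal control, and $J(u)=J_0-\frac12\E\langle X(T),\xi\rangle$.
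\end{proposition}

\begin{proof}
Let $w'=(Y',Z',u')$ be any admissible triple. In It\^o's formula for $\langle X,Y'\rangle$, the terms containing $\sA$ and $\sB$ cancel against their adjoints. What remains is
\begin{equation}\label{dual}
b(w,w')=-\E\langle X(T),\xi\rangle+(\cN u-\sC^*X,u').
\end{equation}
By \eqref{Jb}, it follows that
\[
J(u')-J(u)=(\cN u-\sC^*X,u'-u)+\tfrac12b(w'-w,w'-w).
\]
The last term is quadratic in $u'-u$ and is at least $\alpha\|u'-u\|^2$. So $u$ is optimal exactly when the linear term vanishes identically, and it is then the only minimizer. The value is obtained by taking $w'=w$ in \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Proposition \ref{prop:dec}, the substitution \eqref{sub} gives a solution $(X,Y,Z)$ of \eqref{Ham}--\eqref{stat}. By Proposition \ref{prop:dual}, the control attached to any solution is the unique optimal control $u^*$. By Lemma \ref{lem:wp}, $u^*$ determines $(Y,Z)$ and then $X$, so the solution is unique.

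For the cost, Proposition \ref{prop:dual} gives $2(J(u^*)-J_0)=\E\langle X(T),\Lambda(T)\rangle$. It\^o's formula and \eqref{XL} give
\begin{align*}
\E\langle X,\Lambda\rangle\Big|_s^T
&=\big((\sA^*-\cQ\Sigma)X+\cQ\Lambda,\Lambda\big)+\big(X,(\Sigma\cQ-\sA)\Lambda-\sB\cM^{-\top}\Gamma-\Theta\Pi X\big)\\
&\quad+\big(\cM^{-1}\sB^*X+\cR\cM^{-\top}\Gamma,\Gamma\big)\\
&=(\cQ\Lambda,\Lambda)+(\cR\cM^{-\top}\Gamma,\Gamma)-(X,\Theta\Pi X).
\end{align*}
The last inner product equals $(\Theta\Pi X,\Pi X)$, because $\Pi$ is an orthogonal projection commuting with $\Theta$. Inserting the value of $X(s)$ from \eqref{XL} gives \eqref{cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Since $H\ge0$, equation \eqref{L} gives $\frac d{dt}\tr L\le c(1+\tr L)$, so $|L|\le c$. Together with $|\Sigma|\le c$ and \eqref{mat}, this shows that \eqref{S} has the form in Lemma \ref{lem:wp}(i), with $c$-bounded operators. Hence it has a unique solution.

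Let $(X,Y,Z)$ be given by \eqref{sub}. We check that this unique solution is $S:=X+LY$. We have $S(s)=0$. Also $\Sigma S-\Lambda=(I+\Sigma L)Y$, so the process $y$ in \eqref{S} is $Y$. By \eqref{Ham}, \eqref{L} and \eqref{id2}, the drift of $S$ is
\[
\sA^*X-\cQ Y+\dot LY-L(\sA Y+\sH X-g)=(\sA^*-L\sH)X+(A^\top-LH)LY-L\bar ADY+Lg.
\]
Since $I+(L-\cR)K=(I+L\Sigma)\cM^{-1}$, its diffusion coefficient is
\[
\sB^*X+(L-\cR)Z=(I+L\Sigma)\cM^{-1}\sB^*X-(L-\cR)\cM^{-\top}\Gamma.
\]
On substituting $X=S-LY$, these become the two coefficients in \eqref{S}. Therefore $u^*=\cN^{-1}\sC^*(S-LY^*)$, which is \eqref{feedback}. The remaining assertions are contained in Theorem \ref{thm2}.
\end{proof}

The proofs are now complete. The two propositions of this section also show that one hypothesis of the theorems is automatic.

\begin{corollary}\label{cor}
Let {\rm(A1)--(A4)} hold and $\delta\le\delta_0$, and let $\Sigma$ and $P_i$ be as in Theorem \ref{thm1}. Then \eqref{XL} has exactly one solution in $\SC\times\SC\times\LL$.
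\end{corollary}

\begin{proof}
By Lemma \ref{lem:wp} and \eqref{Jb}, $J$ is a continuous, uniformly convex quadratic functional on the Hilbert space $\LL$. It therefore has a unique minimizer. By Proposition \ref{prop:dual} and Lemma \ref{lem:wp}, system \eqref{Ham}--\eqref{stat} has exactly one solution. Now apply Proposition \ref{prop:dec}.
\end{proof}

\section{Concluding Remarks}

In the operator identities \eqref{opH} and \eqref{opRic}, the only departure from the undelayed pattern is the term $\Theta\Pi$. It appears because a delay preceded by its adjoint is a conditional expectation rather than the identity. This term couples the two equations in \eqref{XL}, and it produces the conditional variance in the optimal cost.

The proofs use the sequence $P_i$ only to obtain the identity $\bar A\Sigma_\delta+\Phi=0$. Theorems \ref{thm1} and \ref{thm2} and Corollary \ref{cor} therefore remain true if that single identity is assumed in place of \eqref{compat} and \eqref{Pi}. As in the main theorems of \cite{MS20}, the existence of solutions to the Riccati equations is a hypothesis here. We have not treated large delays, or feedback formulas when the identity fails.

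\end{document}
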